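# Knowledge Distillation: Good Students Ask Few Questions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaplun, Malach, Nakkiran and Shalev-Shwartz (2022) proved that noisy teachers can be distilled into a student within $\epsilon$ of the Bayes optimal classifier. For a student class of VC dimension $d$ and a distribution of margin $\gamma$, their guarantees require at least order $d/(\epsilon^2\gamma^2)$ teacher evaluations. We show that, with the same teachers, $O(d/\epsilon)$ unlabeled examples and $O(d/(\epsilon\gamma^2))$ evaluations suffice. Both bounds, and the number of teachers, are optimal in the worst case. No algorithm that labels first and trains afterwards attains them. We also find the optimal dependence on $\epsilon$ and $\gamma$ for each individual VC class. It is $\gamma^{-2}\log(1/\epsilon)$ if the star number is finite, and $\gamma^{-2}/\epsilon$ otherwise.

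**Keywords:** Knowledge Distillation, Label Noise, Active Learning

## 1 Introduction

A network that interpolates noisy labels tends to reproduce the noise on new inputs (Nakkiran and Bansal, 2020). Kaplun et al. (2022) showed that such a *sampler* can still teach well. They train $k$ independent teachers, use them to label $n$ unlabeled examples, and fit a student to the result. In their Ensemble-Pseudo-Labeling algorithm (EPL) every teacher votes on every example. In Random-Pseudo-Labeling (RPL) one random teacher labels each example.

The teachers are the large models in this process, so the number $q$ of times they are evaluated is a central cost. As Kaplun et al. observe, their bounds give RPL little advantage here, since what it saves per example it loses in the number of examples. This leaves open how many evaluations distillation requires.

For example, suppose the student is already right on 99% of the inputs. Running the whole ensemble on a new input then mostly confirms what the student knows. It is natural to ask a few teachers, and to continue only if they contradict the student. The difficulty is that a pool of teachers has *persistent* errors. On an unknown set of inputs, whose mass is comparable to the target error, even the full ensemble is wrong.

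In this work we give two algorithms that choose their questions adaptively and tolerate such errors, together with matching lower bounds. Table 1 compares them with earlier methods.

| Algorithm | Teachers $k$ | Unlabeled $n$ | Evaluations $q$ |
|---|---|---|---|
| EPL | $\Lambda/\gamma^2$ | $(d+\Lambda)/\epsilon^2$ | $(d+\Lambda)\Lambda/(\epsilon\gamma)^2$ |
| RPL | $\Lambda'/\gamma^2$ | $(d+\Lambda')/(\epsilon\gamma)^2$ | $(d+\Lambda')/(\epsilon\gamma)^2$ |
| EPL with an optimal agnostic student | $\Lambda/\gamma^2$ | $d/\epsilon$ | $d\Lambda/(\epsilon\gamma^2)$ |
| **Theorem 6** (optimal) | $\Lambda/\gamma^2$ | $d/\epsilon$ | $d/(\epsilon\gamma^2)$ |
| **Theorem 11** (star number $s$) | $\Lambda/\gamma^2$ | $d\Lambda/\epsilon$ | $s(\log s)^{1+o(1)}\Lambda/\gamma^2$ |

*Table 1: Resources for expected error $\epsilon$, up to constants. Here $\Lambda=\log(2/\epsilon)$ and $\Lambda'=\log(2/(\epsilon\gamma))$.*

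### 1.1 Our Contributions

**Optimal Distillation. (Section 3)** From exactly the teachers that EPL requires, we obtain a student using $O(d/\epsilon)$ unlabeled examples and $O(d/(\epsilon\gamma^2))$ evaluations. The algorithm accesses the student class only through empirical risk minimization (ERM).

**Exponentially Fewer Questions. (Section 4)** If the class has star number $s<\infty$, then $s(\log s)^{1+o(1)}\gamma^{-2}\log(1/\epsilon)$ evaluations suffice. The main tool is an active learner that tolerates adversarial labels and whose label complexity is nearly linear in $s$.

**Lower Bounds. (Section 5)** We show that all three resources in Theorem 6 are optimal, and that non-adaptive labeling loses a factor $\log(1/\epsilon)$ with any student. We also show that, for every class and small $\epsilon$, the number of evaluations in Theorem 11 is optimal up to the factor $(\log s)^{1+o(1)}$.

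### 1.2 Related Work

**Knowledge Distillation.** Our setting is that of Kaplun et al. (2022), and we improve the theorems in their Sections 3.2 and 3.3. Boix-Adserà (2024) studies the cost of approximating one given model, whereas here each teacher may be far from the target. The best general bound we know how to obtain from earlier work is the third row of Table 1. It follows by giving the ensemble's labels to the optimal agnostic learner of Mathiasen, Qian and Zhivotovskiy (2026); see also Long (1999) and Asilis, Høgsgaard and Velegkas (2025). Our student is a majority of three ERMs, and its analysis adapts Aden-Ali et al. (2024).

**Learning with Repeated Queries.** Adaptivity is known to save logarithmic factors in noisy computation (Feige et al., 1994). The idea of spending extra queries only where labelers contradict the current hypothesis is due to Awasthi et al. (2017). They obtain constant overhead per example when a constant fraction of the labelers is perfect, drawing new labelers throughout. Our pool is small, has no perfect member, and may have a wrong majority.

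**Active Learning.** Hanneke and Yang (2015) introduced the star number and showed that it decides whether exponential savings are possible. Under bounded noise without persistent errors, they obtain $\min\{s,d/\epsilon\}/\gamma^2$ labels up to polylogarithmic factors, using unlimited unlabeled data. Persistent errors call for agnostic bounds, and the general ones we know (Hanneke and Yang, 2015; Hanneke, 2025) have $sd$ in place of $s$.

Several of our tools have precedents. Setting aside unions of disagreement sets appears in Hanneke (2025) and Hanneke, Wang and Xu (2026). The VC dimension of such unions is central to the sparsifiers of Brakensiek and Guruswami (2025). Section 4.2 combines disagreement-based learning (Cohn et al., 1994), repeated queries (Kääriäinen, 2006) and smooth boosting (Barak et al., 2009), in the spirit of Hopkins et al. (2020). Our lower bounds adapt standard constructions (Massart and Nédélec, 2006; Raginsky and Rakhlin, 2011).

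## 2 Distillation as a Query Problem

Let $\mathcal D$ be a distribution on $\mathcal X\times\{\pm1\}$ with marginal $P$. Write $\mu_{\mathcal D}(x)=\mathbb E[y\mid x]$, and let $f=\operatorname{sign}\mu_{\mathcal D}$ be the Bayes optimal classifier. The margin $\gamma(\mathcal D)$ is the essential infimum of $|\mu_{\mathcal D}|$. The loss of a classifier is $L(h)=P[h\ne f]$.

The student class $\mathcal H$ has VC dimension $1\le d<\infty$. We write $\mathcal D\in\mathcal P(\mathcal H,\gamma)$ if $f\in\mathcal H$ and $\gamma(\mathcal D)\ge\gamma>0$. Logarithms are natural, $c$ and $C$ denote positive universal constants, and we make the usual measurability assumptions.

**Definition 1 (Kaplun et al., 2022).** For a learning algorithm $\mathcal A$ and a sample size $m$, let $\mu(x)=\mathbb E_{S\sim\mathcal D^m}\mathcal A(S)(x)$. The algorithm is a **sampler** for $\mathcal D$ if the total variation distance $\frac12\mathbb E_P|\mu-\mu_{\mathcal D}|$ tends to $0$ as $m\to\infty$. It is a **teacher** with sample complexity $\widetilde m$ if, for all $\epsilon,\tau\in(0,1)$ and $m\ge\widetilde m(\epsilon,\tau)$,
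$$P[\operatorname{sign}\mu\ne f]\le\epsilon\qquad\text{and}\qquad P[|\mu|<\gamma(\mathcal D)-\tau]\le\epsilon .$$

The guarantee for EPL assumes $m\ge\widetilde m(\epsilon/12,\gamma/2)$. By a union bound, this implies
$$P[f\mu<\gamma/2]\le\epsilon/6. \tag{1}$$
By Markov's inequality, (1) also holds for a sampler whose distance is at most $\epsilon\gamma/24$. Our upper bounds use only that some $f\in\mathcal H$ satisfies (1), and they bound the distance to that $f$. They therefore allow the margin and realizability assumptions to fail on a set whose mass is a small multiple of $\epsilon$.

The *pool* consists of $h_i=\mathcal A(S_i)$ for independent $S_1,\dots,S_k\sim\mathcal D^m$.

**Definition 2.** A **distiller** with budget $(k,n,q)$ is a randomized procedure that receives $n$ independent points from $P$, requests at most $q$ values $h_i(x)$, and outputs a classifier based on what it has seen. It may request any $i\le k$ and $x\in\mathcal X$. It is **non-adaptive** if it chooses all requests before seeing any answer.

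Both EPL and RPL are non-adaptive. To describe the persistent errors of the pool, define the *bad set* and its mass:
$$B=\Big\{x:\ f(x)\cdot\tfrac1k\textstyle\sum_i h_i(x)<\gamma/16\Big\},\qquad b=P(B).$$

**Lemma 3.** *Assume (1). If $k\ge16\log(12/\epsilon)/\gamma^2$, then $\mathbb E b\le0.192\epsilon$. If $k\ge32\log(12/\epsilon)/\gamma^2$, then $\mathbb Eb\le0.168\epsilon$ and $\Pr[b>\epsilon]\le\epsilon/1000$.*

Let $\mathrm{Vote}(x,\delta)$ be the majority label at $x$ among $\lceil512\log(1/\delta)/\gamma^2\rceil$ teachers drawn from the pool with replacement. Given the pool, separate votes are independent. For $x\notin B$, Hoeffding's inequality shows that a vote differs from $f(x)$ with probability at most $\delta$.

Our algorithms produce labels whose errors depend on the whole sample. The next lemma shows that only the number of errors matters.

**Lemma 4.** *Let $f\in\mathcal H$ and $(x_1,\dots,x_n)\sim P^n$. Let $z_1,\dots,z_n$ be labels with an arbitrary joint distribution with these points, and let $\zeta$ be the expected fraction of indices with $z_i\ne f(x_i)$. Let $h$ be an ERM over $\mathcal H$ for the pairs $(x_i,z_i)$. Then:*

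1. *$\mathbb EL(h)\le2.02\,\zeta+C\frac dn\log(e+\frac nd)$.*
2. *The majority $g$ of three independent copies of $h$ satisfies $\mathbb EL(g)\le\frac73\zeta+C\frac dn$.*

Fix $n_\epsilon=\lceil C_0d\log(2/\epsilon)/\epsilon\rceil$. We take $C_0$ large enough that the last term in part 1 is at most $0.03\epsilon$ and $e^{-\epsilon n_\epsilon/3}\le\epsilon/1000$. Then
$$n=n_\epsilon\ \text{ and }\ \zeta\le0.48\epsilon\quad\Longrightarrow\quad\mathbb EL(h)\le\epsilon. \tag{2}$$

## 3 Distillation from Verified Labels

We first show how to correct most mistakes of a given classifier with $O(1/\gamma^2)$ evaluations per example. We then apply this to a sequence of improving students.

### 3.1 Verifying a Guess

Given points $x_1,\dots,x_n$ and a classifier $g$, the procedure **Verify** starts with $A_1=[n]$. For $r=1,2,\dots$ it does the following:

1. For each $i\in A_r$, set $z_i=\mathrm{Vote}(x_i,4^{-r}/1000)$.
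2. Let $A_{r+1}=\{i\in A_r: z_i\ne g(x_i)\}$.
3. If $A_{r+1}$ is empty or $|A_{r+1}|>n2^{-r}$, stop and return $z$.

**Lemma 5.** *Verify always makes $O(n/\gamma^2)$ evaluations. Fix the pool, the points and $g$. Suppose $u$ of the points lie in $B$, and $g$ errs on $u'$ of the others. Then the expected number of indices with $z_i\ne f(x_i)$ is at most $u+(u+u'+1)/100$.*

The cost of a vote grows linearly in $r$, while the number of votes falls geometrically. The stopping rule ends the process once the votes are much more accurate than $g$, so the error of $g$ need not be known.

### 3.2 Distillation in Stages

Define **Verified-Pseudo-Labeling (VPL)** as follows. Start from any $g_0\in\mathcal H$, and for $j=1,\dots,J=\lceil\log_2(C/\epsilon)\rceil$:

1. Draw three new unlabeled samples, each of size $2^jd$.
2. Label each sample by a separate run of Verify with the guess $g_{j-1}$.
3. Run ERM on each sample, and let $g_j$ be the majority of the three results.

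The output is $g_J$.

**Theorem 6.** *Let $\mathcal D\in\mathcal P(\mathcal H,\gamma)$, let $\mathcal A$ be a teacher for $\mathcal D$, and let $\epsilon\in(0,1)$. Take $m\ge\widetilde m(\epsilon/12,\gamma/2)$ and $k\ge16\log(12/\epsilon)/\gamma^2$. Then VPL satisfies $\mathbb EL(g_J)\le0.48\epsilon$, and on every run it uses*
$$n=O\!\left(\frac d\epsilon\right)\ \text{unlabeled examples and}\quad q=O\!\left(\frac d{\epsilon\gamma^2}\right)\ \text{evaluations}.$$
*A single $h\in\mathcal H$ with $\mathbb EL(h)\le\epsilon$ can be obtained from $O(d\log(2/\epsilon)/\epsilon)$ further unlabeled examples and no further evaluations.*

The conditions on $m$ and $k$ are those of EPL, including the constants. The proof shows that each stage inherits only a small fraction of the previous stage's error. As a result, the errors caused by $B$ form a convergent geometric series.

## 4 Distillation from Selected Examples

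VPL asks about every example it draws. We now show that for some classes almost all labels can be inferred.

The **star number** $s$ of $\mathcal H$ is the supremum of the sizes of finite sets $A\subseteq\mathcal X$ with the following property. There is an $f_0\in\mathcal H$ such that, for each $x\in A$, some member of $\mathcal H$ differs from $f_0$ at $x$ and nowhere else in $A$. Thresholds on the line have $s=2$, and intervals have $s=\infty$. In this section $s<\infty$.

For nonempty $V\subseteq\mathcal H$, let $\mathrm{DIS}(V)$ be the set of points on which two members of $V$ disagree. The following is a crude form of a result of Hanneke (2024).

**Lemma 7.** *The family of sets $\mathrm{DIS}(V)$ has VC dimension less than $5s$.*

Below we fix points $x_1,\dots,x_n$, and identify a subset of $\mathcal X$ with the indices of the points it contains.

### 4.1 Peeling under Persistent Errors

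Suppose each index has a fixed label $y_i$ that we can query. These labels may differ from $f$ in an arbitrary way. Fix an integer $J\ge1$, and let $K=1+\lceil\log_{1.1}(30J)\rceil$. For a nonempty index set $A$ with uniform distribution $Q$, define **Trim**$(A)$:

1. Draw $\lceil CsK^2\rceil$ indices from $Q$ and query their labels. Let $\widehat Q$ be their empirical distribution, and let $g$ be an ERM.
2. Among the sets $U=\mathrm{DIS}(V)\cap A$ with $g\in V\subseteq\mathcal H$, choose one that maximizes $Q(U)-1.1\,\widehat Q(U)$.
3. Return $(g,A\setminus U)$.

The set $U$ collects the disagreements that the sample underrepresents. It is small by Lemma 7. By maximality, the sample does not underrepresent the errors of $g$ outside $U$.

Given an index set $R_1$, the procedure **Peel** repeats the following for $j=1,\dots,J$, as long as $R_j$ is nonempty:

1. Set $A_0=R_j$, and compute $(g_a,A_a)=\mathrm{Trim}(A_{a-1})$ for $a=1,\dots,K$.
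2. Independently draw $a\in[K]$ with probability $\pi_a\propto1.1^a$.
3. Label $A_a$ by $g_a$, and set $R_{j+1}=R_j\setminus A_a$.

Indices that remain at the end get arbitrary labels.

**Lemma 8.** *Peel queries $O(sJ\log^3(2J))$ labels. For any $f\in\mathcal H$, let $W=\{i\in R_1:y_i\ne f(x_i)\}$. The expected number of output labels that differ from $f$ is at most $2.5|W|+2^{-J}|R_1|$.*

With a single Trim per level, the analysis would charge each wrong label at all $J$ levels. The random choice of $a$ lets us charge it essentially once, at the level where its index is removed. This gives a result on ordinary active learning as well.

**Corollary 9.** *Consider any distribution on $\mathcal X\times\{\pm1\}$ for which some member of $\mathcal H$ has risk $\nu$, and let $\epsilon\in(0,1)$. Without knowing $\nu$, an active learner can output $h\in\mathcal H$ of expected risk at most $7\nu+\epsilon$ using $O(s\log(2/\epsilon)\log^3\log(16/\epsilon))$ labels.*

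This is a constant-factor guarantee in expectation, which is weaker than the excess-risk guarantee of Hanneke (2025). Its label bound has no factor $d$.

### 4.2 Screening with Cheap Votes

Running Peel on the whole sample with ensemble labels would pay $\log(1/\epsilon)$ twice, once in $J$ and once in $k$. We therefore first label all but an $O(s\epsilon)$ fraction of the sample by cheaper means.

Let $t=\lceil Cs\rceil$, $M=\lceil2000\,t\epsilon n\rceil$ and $T=\lceil200\log(1000/\epsilon)\rceil$. If $M\ge n$, the procedure **Screen** simply returns $R=[n]$. Otherwise, let $\mathcal W$ be the set of distributions on $[n]$ with all masses at most $1/M$, and let $w_1$ be uniform. For $r=1,\dots,T$:

1. Draw $t$ indices from $w_r$, and label each by $\mathrm{Vote}(x_i,1/(1000t))$.
2. Let $V_r$ be the set of hypotheses consistent with these votes. Let $G_r=[n]\setminus\mathrm{DIS}(V_r)$, or $G_r=\emptyset$ if $V_r$ is empty. Record the common prediction of $V_r$ at each index in $G_r$.
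3. Halve the weights on $G_r$ and normalize to get $w_r'$. Set $w_{r+1}=\arg\min_{w\in\mathcal W}\mathrm{KL}(w\|w_r')$.

Screen returns the set $R$ of indices with at most $T/2$ recorded predictions. It labels every other index by the majority of its predictions.

**Lemma 10.** *Screen makes $O(\gamma^{-2}s\log(2s)\log(2/\epsilon))$ evaluations, and none if $s\ge1/\epsilon$. Fix the pool and the points, and suppose at most $2\epsilon n$ points lie in $B$. With probability at least $1-\epsilon/1000$, we have $|R|\le M$ and all labels outside $R$ agree with $f$.*

The cap on the weights keeps most rounds away from $B$. The final majority removes the effect of the other rounds.

### 4.3 Combining the Two Procedures

Define **Selective-Pseudo-Labeling (SPL)** as follows:

1. Draw $n=n_\epsilon$ unlabeled examples and run Screen.
2. Run Peel on $R$ with $J=\lceil\log_2(1000\min\{n,M\}/(\epsilon n))\rceil$. The label $y_i$ is the majority of all $k$ teachers at $x_i$.
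3. Return an ERM $h$ for the $n$ resulting labels.

**Theorem 11.** *Let $\mathcal D\in\mathcal P(\mathcal H,\gamma)$, let $\mathcal A$ be a teacher for $\mathcal D$, and let $\epsilon\in(0,1)$. Take $m\ge\widetilde m(\epsilon/12,\gamma/2)$ and $k=\lceil32\log(12/\epsilon)/\gamma^2\rceil$. Then SPL returns $h\in\mathcal H$ with $\mathbb EL(h)\le\epsilon$. On every run it makes*
$$q=O\!\left(\frac{s\log(2/\epsilon)}{\gamma^2}\cdot\ell\log^3\ell\right)\ \text{evaluations, where }\ \ell=\log\big(16\min\{s,1/\epsilon\}\big).$$

Unlike VPL, this algorithm optimizes over disagreement regions, and we make no claim about its running time.

## 5 Cheaper Distillers Do Not Exist

We prove lower bounds under a weak requirement. A distiller **succeeds** for $(\mathcal H,\gamma,\epsilon)$ if, for every $\mathcal D\in\mathcal P(\mathcal H,\gamma)$ and every sampler for $\mathcal D$, its expected loss is at most $\epsilon$ for all sufficiently large $m$. Its output need not belong to $\mathcal H$. By (1), VPL and SPL succeed.

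Let $\mathcal H_d$ be the class of functions on $\mathbb N$ that are positive on at most $d$ points. Its VC dimension is $d$.

**Theorem 12.** *Let $\gamma\le1/2$ and $\epsilon\le1/512$. Suppose a distiller with finite budget $(k,n,q)$ succeeds for $(\mathcal H,\gamma,\epsilon)$.*

1. *For every $\mathcal H$, we have $k\ge c\log(1/\epsilon)/\gamma^2$.*
2. *For every $\mathcal H$, we have $q\ge c\,\gamma^{-2}\sigma\log(e/(\epsilon\sigma))$, where $\sigma=\min\{s,1/\epsilon\}$.*
3. *For $\mathcal H=\mathcal H_d$, we have $q\ge cd/(\epsilon\gamma^2)$ and $n\ge cd/\epsilon$.*
4. *For $\mathcal H=\mathcal H_d$ and a non-adaptive distiller, we have $q\ge cd\log(1/\epsilon)/(\epsilon\gamma^2)$.*

Each bound holds however large the other resources are. Parts 1 and 3 show that VPL is optimal in all three at once. Part 4 shows that no choice of student makes EPL or RPL optimal.

Let $q^*$ be the least $q$ among successful distillers. Part 2 and Theorems 6 and 11 immediately give the following.

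**Corollary 13.** *Let $\gamma\le1/2$ and $\epsilon\le1/512$. If $s=\infty$, then*
$$\frac c{\epsilon\gamma^2}\le q^*\le\frac{Cd}{\epsilon\gamma^2}.$$
*If $s<\infty$ and $\epsilon\le s^{-2}$, then*
$$c\,\frac{s\log(1/\epsilon)}{\gamma^2}\le q^*\le C\,\frac{s\log(1/\epsilon)}{\gamma^2}\,\log(16s)\log^3\log(16s).$$

The dependence on $\epsilon$ and $\gamma$ is thus exact for every VC class. We do not know whether the logarithmic factors in $s$ can be removed.

## Appendix A. Proofs for Section 2

We use two standard bounds. Let $\mathcal C$ be a family of sets of VC dimension at most $v$, where $v\ge1$. Let $Q_t$ be the empirical distribution of $t$ independent draws from $Q$. Then, for each $\lambda\in(0,1)$,
$$\mathbb E\sup_{A\in\mathcal C}|Q(A)-Q_t(A)|\le C\sqrt{v/t}, \tag{3}$$
$$\mathbb E\sup_{A\in\mathcal C}\big(Q(A)-(1+\lambda)Q_t(A)\big)_+\le C_\lambda\frac vt\log\Big(e+\frac tv\Big). \tag{4}$$
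For (3), see Devroye and Lugosi (2001, Chapters 3–4). Bound (4) is the integrated form of the relative deviation inequality (Boucheron et al., 2005, Theorem 5.1).

**Proof of Lemma 3.** Let $B_0=\{f\mu<\gamma/2\}$, so that $P(B_0)\le\epsilon/6$. For $x\notin B_0$, Hoeffding's inequality gives
$$\Pr[x\in B]\le e^{-k(7\gamma/16)^2/2}\le e^{-3k\gamma^2/32}.$$
Hence $\mathbb EP(B\setminus B_0)$ is at most $(\epsilon/12)^{3/2}\le\epsilon/41$ in the first case, and at most $(\epsilon/12)^3$ in the second. Adding $\epsilon/6$ gives both bounds on $\mathbb Eb$. In the second case, Markov's inequality gives $\Pr[b>\epsilon]\le(\epsilon/12)^3/(5\epsilon/6)\le\epsilon/1000$. ∎

**Proof of Lemma 4.** Let $P_n$ be the empirical distribution of the points. For a fixed set $R\subseteq\mathcal X$, define
$$p(x)=\Pr[h(x)\ne f(x)],\qquad I_R=\int_Rp\,dP,\qquad \alpha_R=\mathbb EP_n(\{h\ne f\}\cap R).$$
Since $h$ fits the labels at least as well as $f$, the triangle inequality gives $\alpha_{\mathcal X}\le2\zeta$.

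**Claim.** $I_R\le1.01\,\alpha_R+C\frac dn\log(e+nP(R)/d)$.

**Proof.** We may assume $\bar N=nP(R)>0$. Let $N$ be the number of sample points in $R$, let $Q=P(\cdot\mid R)$, and let $\lambda=0.004$. The sets $A=\{h'\ne f\}$ with $h'\in\mathcal H$ form a family of VC dimension $d$. Applying (4) conditionally on $N$, all of them satisfy
$$NQ(A)\le(1+\lambda)\,nP_n(A\cap R)+Z$$
for a single random variable $Z\ge0$. By Jensen's inequality, $\mathbb EZ\le Cd\log(e+\bar N/d)$. Also,
$$nP(A\cap R)=\bar NQ(A)\le(1+\lambda)NQ(A)+\big(\bar N-(1+\lambda)N\big)_+ .$$
The last term equals $(1+\lambda)(\bar N-N-\theta)_+$ with $\theta=\lambda\bar N/(1+\lambda)$. Since $(a-\theta)_+\le a^2/(4\theta)$ and $\operatorname{Var}N\le\bar N$, its expectation is at most $(1+\lambda)^2/(4\lambda)$. Substituting $A=\{h\ne f\}$, taking expectations and using $(1+\lambda)^2\le1.01$ proves the claim.

Part 1 is the case $R=\mathcal X$. For part 2, let $R_j=\{2^{-j-1}<p\le2^{-j}\}$ for $j\ge0$, so that $P(R_j)\le2^{j+1}I_{R_j}$. In the claim, use $\log(e+a)\le\log(e+D)+a/D$ with $D=100C\,2^{j+1}$. The term $a/D$ contributes at most $I_{R_j}/100$. Rearranging gives
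$$I_{R_j}\le1.03\,\alpha_{R_j}+C'(j+1)d/n .$$
The majority errs at $x$ with probability $3p^2-2p^3$. On $R_j$ this is at most $p\cdot\min\{9/8,\,3\cdot2^{-j}\}$. Therefore
$$\mathbb EL(g)\le\tfrac98\cdot1.03\,\alpha_{\mathcal X}+3C'\frac dn\sum_{j\ge0}(j+1)2^{-j}\le\tfrac73\zeta+12C'\frac dn .\qquad∎$$

## Appendix B. Proofs for Section 3

**Proof of Lemma 5.** Round $r$ takes place only if $|A_r|\le n2^{1-r}$, and each of its votes costs $O(r/\gamma^2)$. Summing over $r$ bounds the cost.

Let $\rho=1/1000$, and draw the votes for all pairs $(i,r)$ in advance. The points in $B$ contribute at most $u$ errors. Each of the $u'$ points ends with a wrong label only if one of its votes is wrong. This has probability at most $\sum_r\rho4^{-r}=\rho/3$.

The remaining indices lie outside $B$ and have $g=f$. Let $F_r$ count those whose vote for round $r$ is wrong. It is a sum of independent indicators. With $\theta_r=n2^{-r-1}$, we have
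$$\operatorname{Var}F_r\le\mathbb EF_r\le\rho4^{-r}n=2\rho2^{-r}\theta_r .$$

Let $\mathcal E_r$ be the event that Verify stops in round $r$ with $|A_{r+1}|>n2^{-r}$. A remaining index ends with a wrong label only if it belongs to the final set $A_{r+1}$. So these indices contribute at most $\sum_rF_r\mathbf 1_{\mathcal E_r}$ errors. We bound each term in one of two ways.

- If $u+u'\ge\theta_r$, then $\mathbb EF_r\le2\rho2^{-r}(u+u')$.
- Otherwise, $\mathcal E_r$ implies $F_r>2\theta_r-u-u'>\theta_r\ge2\mathbb EF_r$. On this event $F_r\le F_r^2/\theta_r\le4(F_r-\mathbb EF_r)^2/\theta_r$. Hence $\mathbb E[F_r\mathbf 1_{\mathcal E_r}]\le8\rho2^{-r}$.

The expected total is at most $u+\rho u'/3+2\rho(u+u')+8\rho\le u+(u+u'+1)/100$. ∎

**Proof of Theorem 6.** VPL draws $3\sum_{j\le J}2^jd=O(d/\epsilon)$ points, so Lemma 5 gives the bound on $q$.

Condition on the pool and on $g_{j-1}$. The three ERMs of stage $j$ are then independent and identically distributed. By Lemma 5, each is trained on labels with
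$$\zeta\le1.01b+0.01L(g_{j-1})+0.01\cdot2^{-j}.$$
Let $e_j$ be the expectation of $L(g_j)$ given the pool. Part 2 of Lemma 4 gives
$$e_j\le2.36b+0.024\,e_{j-1}+C_12^{-j}$$
for a universal $C_1\ge1$. Since $e_0\le1$, induction yields $e_j\le2.42b+2C_12^{-j}$. Take $J=\lceil\log_2(200C_1/\epsilon)\rceil$. By Lemma 3,
$$\mathbb EL(g_J)\le2.42\cdot0.192\epsilon+0.01\epsilon\le0.48\epsilon .$$
For the last statement, label $n_\epsilon$ new points by $g_J$, run ERM, and apply (2). ∎

## Appendix C. Proofs for Section 4

**Proof of Lemma 7.** Fix a set $A$ of $5s$ points, a nonempty $V\subseteq\mathcal H$, and $g\in V$. Let $G=A\setminus\mathrm{DIS}(V)$. Choose a minimal $G_0\subseteq G$ such that every hypothesis agreeing with $g$ on $G_0$ agrees with it on $G$. By minimality, for each $x\in G_0$ some hypothesis agrees with $g$ on $G_0\setminus\{x\}$ but not at $x$. Hence $|G_0|\le s$.

Let $V'$ consist of the hypotheses that agree with $g$ on $G_0$. It contains $V$ and is unanimous on $G$, so $\mathrm{DIS}(V')\cap A=\mathrm{DIS}(V)\cap A$. Each trace on $A$ is therefore determined by at most $s$ labeled points of $A$. The number of traces is at most $\sum_{i\le s}\binom{5s}i2^i\le(10e)^s<2^{5s}$. ∎

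**Proof of Lemma 8.** There are at most $JK$ calls to Trim, each with $O(sK^2)$ queries. This bounds the cost.

**Claim.** In Trim$(A)$, let $\Delta=\{i\in A\setminus U:g(x_i)\ne f(x_i)\}$. Then $\mathbb E|U|\le|A|/(2K)$ and $\mathbb E|\Delta|\le2.2|W\cap A|$.

**Proof.** The choice $V=\{g\}$ gives the empty set, so $Q(U)\ge1.1\widehat Q(U)$. Equivalently, $Q(U)\le11(Q(U)-\widehat Q(U))$. By (3) and Lemma 7, the expectation of the right side is at most $1/(2K)$ when the constant in Trim is large enough.

If $V$ defines $U$, then $V\cup\{f\}$ defines the disjoint union $U\cup\Delta$. Maximality of $U$ therefore gives $Q(\Delta)\le1.1\widehat Q(\Delta)$. Since $g$ is an ERM, $\widehat Q(\Delta)\le\widehat Q[g\ne f]\le2\widehat Q(W)$. Finally $\mathbb E\widehat Q(W)=|W\cap A|/|A|$, which proves the claim.

Now condition on the history before level $j$. The set $R_{j+1}$ is contained in the union of the $K$ trimmed sets, so $\mathbb E|R_{j+1}|\le|R_j|/2$.

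Let $\omega_a=\mathbb E|W\cap A_a|$. By the claim and the identity $\pi_{a+1}=1.1\pi_a$, the expected number of errors at this level is at most
$$2.2\sum_{a=1}^K\pi_a\omega_{a-1}\le2.2\,\pi_1|W|+2.42\sum_{a=1}^K\pi_a\omega_a .$$
The last sum equals $\mathbb E|W\cap(R_j\setminus R_{j+1})|$. The sets $R_j\setminus R_{j+1}$ are disjoint, and $\pi_1\le1.1^{1-K}\le1/(30J)$. Summing over the levels gives at most $(2.2/30+2.42)|W|\le2.5|W|$ expected errors. At most $2^{-J}|R_1|$ indices remain in expectation. ∎

**Proof of Corollary 9.** Let $f\in\mathcal H$ have risk $\nu$. Draw $n_\epsilon$ examples with hidden labels, so that $\mathbb E|W|=\nu n_\epsilon$. Run Peel with $J=\lceil\log_2(8/\epsilon)\rceil$, and then run ERM on its output. Lemmas 8 and 4 give
$$\mathbb EP[h\ne f]\le2.02(2.5\nu+\epsilon/8)+0.03\epsilon\le6\nu+\epsilon .$$
Adding the risk of $f$ completes the proof. ∎

**Proof of Lemma 10.** If $M\ge n$, which includes the case $s\ge1/\epsilon$, there is nothing to prove. Otherwise Screen takes $Tt$ votes, each of cost $O(\log(2s)/\gamma^2)$.

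Choose the constant in $t$ so that the bound (3) for the sets $\mathrm{DIS}(V)$ is at most $1/1000$. Call round $r$ *good* if none of the following events occurs. The probabilities are conditional on the earlier rounds.

- A sampled index lies in $B$. This has probability at most $2\epsilon nt/M\le1/1000$.
- A vote outside $B$ is wrong. This has probability at most $1/1000$.
- Some set $\mathrm{DIS}(V)$ of $w_r$-mass above $1/8$ contains no sampled index. By Markov's inequality, this has probability at most $8/1000$.

In a good round $f\in V_r$, so all recorded predictions are correct. Also $\mathrm{DIS}(V_r)$ contains no sampled index, so $w_r(G_r)\ge7/8$.

The number of rounds that are not good is stochastically dominated by $\mathrm{Bin}(T,1/100)$. By Hoeffding's inequality, it exceeds $T/16$ with probability at most $e^{-T/200}\le\epsilon/1000$. Assume it does not. Then every index outside $R$ has a correct majority.

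Suppose that $|R|>M$. The uniform distribution $w^*$ on $R$ then belongs to the closed convex set $\mathcal W$. The Pythagorean inequality for relative entropy (Csiszár, 1975) gives
$$\mathrm{KL}(w^*\|w_{r+1})\le\mathrm{KL}(w^*\|w'_r)=\mathrm{KL}(w^*\|w_r)+w^*(G_r)\log2+\log\big(1-w_r(G_r)/2\big).$$
We have $\mathrm{KL}(w^*\|w_1)=\log(n/|R|)\le\log(1/\epsilon)$. By the definition of $R$, we also have $\sum_rw^*(G_r)\le T/2$. Summing over $r$ yields
$$0\le\log\frac1\epsilon+\frac{T\log2}2-\frac12\cdot\frac78\cdot\frac{15T}{16}\le\log\frac1\epsilon-0.06T<0,$$
a contradiction. ∎

**Proof of Theorem 11.** We have $J=O(\ell)$, and each query of Peel costs $k$ evaluations. Screen makes evaluations only when $s<1/\epsilon$, in which case $\log(2s)\le\ell$. Lemmas 8 and 10 now give the bound on $q$.

Let $u$ be the number of sample points in $B$. By Lemma 3 and the Chernoff bound,
$$\Pr[u>2\epsilon n]\le\Pr[b>\epsilon]+e^{-\epsilon n/3}\le2\epsilon/1000 .$$
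Thus the conclusion of Lemma 10 holds except with probability $3\epsilon/1000$.

The majority of the pool is correct outside $B$, so $|W|\le u$. When the conclusion of Lemma 10 holds, Lemma 8 bounds the conditional expected number of wrong labels by $2.5u+\epsilon n/1000$. Since $\mathbb Eu=n\,\mathbb Eb$,
$$\zeta\le2.5\cdot0.168\epsilon+0.004\epsilon<0.48\epsilon .$$
The theorem follows from (2). ∎

## Appendix D. Proofs for Section 5

**Proof of Theorem 12.** All our distributions have finite support and satisfy $\mu_{\mathcal D}=\gamma f$. Let $\mathcal A$ label each point by its first occurrence in the training set, and by $-1$ if it does not occur. This is a sampler.

As $m\to\infty$, the probability that all $k$ training sets cover the support tends to $1$. Given this event, the values $h_i(x)$ on the support are independent with mean $\gamma f(x)$, and all other values are $-1$. A successful distiller must therefore have expected loss at most $\epsilon$ against teachers with exactly this law. We work with these teachers, and assume without loss of generality that no request is repeated.

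The relative entropy between signs of mean $\gamma$ and mean $-\gamma$ is $\kappa=\gamma\log\frac{1+\gamma}{1-\gamma}\le3\gamma^2$. We use the Bretagnolle–Huber inequality (see Tsybakov, 2009): for any event $G$,
$$\mathbb P(G^c)+\mathbb P'(G)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}. \tag{5}$$

**Teachers.** Put all the mass on a point where two members of $\mathcal H$ disagree. There are only $k$ informative answers, so (5) gives $2\epsilon\ge\frac12e^{-k\kappa}$. This proves part 1.

**Evaluations.** Take $D$ disjoint blocks of $M$ points each, and a labeling $f_0$. Suppose that $\mathcal H$ realizes, on their union, every labeling obtained from $f_0$ by flipping at most one point per block. Let $P$ be uniform on the union.

**Claim.** $q\ge\frac{DM}{2\kappa}\log\frac1{4M\epsilon}$.

**Proof.** Choose $f$ as follows. Independently in each block, flip nothing with probability $1/2$, and otherwise flip a uniformly random point.

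Fix a block $a$ and the states of the other blocks. Let $\mathbb P_0$ and $\mathbb P_x$ be the laws of the run when block $a$ has no flip and when it has a flip at $x$. Let $N_x$ count the requests at $x$, and let $N^a$ count the requests in the block. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_x)=\kappa\,\mathbb E_0N_x$.

Let $G$ be the event that the output equals $f_0$ on the block. By (5) and Jensen's inequality, the expected number of mistakes in the block is at least
$$\frac1{2M}\sum_x\big(\mathbb P_0(G^c)+\mathbb P_x(G)\big)\ge\frac14e^{-\kappa\,\mathbb E_0N^a/M}.$$
Each block has no flip with probability $1/2$, so $\sum_a\mathbb E[N^a\mid\text{no flip in }a]\le2q$. Average over the other blocks and over $a$, and apply Jensen's inequality again. This gives $\epsilon\ge\frac1{4M}e^{-2\kappa q/(DM)}$, which proves the claim.

For part 2, take $D=1$ and a star set of size $M=\min\{s,\lfloor1/(32\epsilon)\rfloor\}$. Then $\sigma/64\le M\le\sigma$ and $\log\frac1{4M\epsilon}\ge\log8$. It follows that $\log\frac e{\epsilon\sigma}\le3\log\frac1{4M\epsilon}$, and the claim gives the bound.

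For the bound on $q$ in part 3, take $D=d$, $f_0\equiv-1$ and $M=\lfloor1/(32\epsilon)\rfloor$.

**Non-adaptive distillers.** Keep these $d$ blocks, noting that $M\ge16$. Now flip exactly one uniformly random point in each block, independently. Condition on the unlabeled sample and on the distiller's randomness. Both are independent of $f$, and together they fix the requests.

At least $d/2$ blocks receive at most $2q/d$ requests each. In such a block, the mutual information between the flipped point and the answers is at most
$$\frac1M\sum_x\mathrm{KL}(\mathbb P_x\|\mathbb P_0)\le\frac{2\kappa q}{dM}.$$
Suppose the right side is at most $\frac14\log M$. By Fano's inequality, the output is correct on the whole block with probability at most $(\frac14\log M+\log2)/\log M\le\frac12$. The expected loss is then at least $1/(4M)>\epsilon$, a contradiction. Hence $q\ge dM\log M/(8\kappa)$, which proves part 4.

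**Unlabeled examples.** Take disjoint sets $I_1,\dots,I_d\subseteq\mathbb N$ of size $5q+1$. In each $I_a$, independently choose a uniform point $\xi_a$. Give it mass $8\epsilon/d$ and an independent uniform label $f(\xi_a)$. Put the remaining mass on a fixed point outside these sets. Let $f=-1$ at all points other than the $\xi_a$, so that $f\in\mathcal H_d$.

Suppose $n\le d/(16\epsilon)$, and fix $a$. With probability at least $1/2$, the unlabeled sample misses $\xi_a$. Condition on such a sample, and on all other randomness except $\xi_a$, its label and the teachers' values there. Consider the run in which every request in $I_a$ is answered $-1$. Its requests and its output are now fixed.

The real run coincides with this run unless $\xi_a$ is one of its at most $q$ requested points. So the real output errs at $\xi_a$ with conditional probability at least $\frac45\cdot\frac12$. Summing over $a$, the expected loss is at least $8\epsilon\cdot\frac12\cdot\frac25>\epsilon$. This contradiction completes part 3. ∎
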